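# Cuts Do Not Determine the Hidden State Space of Deep Boltzmann Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many hidden states does a tree-structured generative model need? Each hidden unit cuts the visible variables into blocks and must have enough states to make these blocks conditionally independent. For tensor networks with signed entries, the corresponding conditions on individual cuts are also sufficient. We show that this principle fails for probabilistic models, by a nearly maximal margin. For fixed $\epsilon,\eta>0$ and large $n$, there is a distribution on $n$ bits for which *every* cut into two or three blocks can be realized within total variation $\epsilon$ by polynomially many states. Yet every Deep Boltzmann Tree, latent tree, or sum-product network of size at most $\exp(n^{1-\eta})$ has error at least $1-\epsilon$. For inverse-polynomial $\epsilon$, the same holds with quasi-polynomially many states per cut. A second distribution obeys the same lower bound although all cuts of a prescribed binary tree have polynomial *exact* nonnegative rank. This answers a question of Nisan with a gap of $\exp(n^{1-\eta})$. A third has polynomial nonnegative rank across all bipartitions and needs size $\exp(n^{1/2-\eta})$ for exact representation. The distributions are obtained by the probabilistic method.

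**Keywords:** Deep Boltzmann Tree · Nonnegative Rank · Sum-Product Network

## 1 Introduction

Tree-structured models with hidden units allow exact inference and exact sampling, at a cost that is governed by the size of the hidden state space. Piatkowski [16] showed that every discrete graphical model can be approximated arbitrarily well by such a model, the Deep Boltzmann Tree (DBT). Its hidden units store the cliques and separators of a junction tree, so the state space of each unit can be chosen separately from all the others. This choice can be very wasteful. A generic mixture of two product distributions has a complete conditional independence graph, but needs only two hidden states. What, then, determines the number of states that is really required?

There is a natural candidate. Deleting a hidden unit cuts the visible variables into blocks, which are independent given that unit. The least number of states with which *any* latent variable achieves this is the nonnegative rank of the cut, a one-shot version of Wyner's common information [21]. One would hope to choose a small latent variable for each cut and assemble these variables into a tree.

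When negative parameters are allowed, this works. The ranks of individual cuts determine the size of a tree tensor network [14, 9], and Euclidean approximation errors at most add up over the cuts [20, 9]. A single-cut entropy has also been proposed for stochastic chains [17]. Moreover, standard lower bounds for nonnegative models count products across two blocks [18, 12, 7, 4]. Nisan [14] asked whether nonnegative ranks characterize the size of nonnegative chains. Fournier et al. [6] showed that they do not do so exactly. To our knowledge, no superpolynomial gap was known, even for exact representation on one fixed chain.

We show that the gap is nearly as large as it could be, and that it survives both approximation and a free choice of architecture. Fix $t\ge2$ and $\eta>0$, and let $n$ be large. Our results are:

- There is a distribution on $n$ bits such that every partition into $t$ blocks can be realized within total variation $\epsilon$ by $n^{O(\log^3(1/\epsilon))}$ states, while every sum-product network of size $\exp(n^{1-\eta})$ has error at least $1-\epsilon$. Here $\epsilon$ can be as small as $\exp(-n^{\alpha})$ for some $\alpha>0$ (Theorem 2).
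- If only partitions into $t$ intervals are considered, the cuts can be realized exactly with polynomially many states, while the error of such networks tends to one (Theorem 3). At constant error, a gap of $r$ versus $\exp(r^{1/16})$ already occurs for three categorical variables (Corollary 2).
- There is a distribution on $n$ bits such that every partition into $t$ blocks can be realized exactly with polynomially many states, while exact representation requires size $\exp(n^{1/t-\eta})$ (Theorem 4).

All lower bounds allow arbitrary nonnegative real parameters. They cover DBTs on every tree.

Our proofs draw on several earlier ideas. Sparse product distributions were used for set disjointness by Babai et al. [2]. Lemma 3 is in the spirit of the junta approximations in [3, 8], and uses Marton's coupling [13]. The polynomial $(N-1)^2$ is familiar from extension complexity [5], and small perturbations of an easy function were studied by Hrubeš [10].

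## 2 Notation and Background

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback-Leibler divergence. Logarithms are natural, and $\mathbb N$ contains $0$. Constants in asymptotic notation may depend on the fixed parameters $t,\eta,u,L,d$, and on nothing else.

### 2.1 Cuts

Let $\Pi$ be a partition of the variables into blocks. A *$\Pi$-product* is a function $\prod_{B\in\Pi}f_B(x_B)$ with all $f_B\ge0$.

**Definition 1 (Rank of a Cut).** *The rank $\mathrm{rk}(P,\Pi)$ is the least number of $\Pi$-products whose sum is $P$. The approximate rank $\mathrm{rk}_\epsilon(P,\Pi)$ is the minimum of $\mathrm{rk}(P',\Pi)$ over distributions $P'$ with $\mathrm{TV}(P,P')\le\epsilon$.*

Equivalently, $\mathrm{rk}(P,\Pi)$ is the least number of states of a hidden unit that makes the blocks conditionally independent. Merging blocks cannot increase it. For two blocks, it is the nonnegative rank of $P$ written as a matrix. The ordinary rank of this matrix has the following property, which we quote for comparison.

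**Theorem 1 (Cuts Determine Signed Trees [14, 9]).** *Consider a tree whose leaves are the variables and whose inner vertices have degree three. If $P$ has ordinary rank at most $r$ across every edge, then $P$ is the contraction of a real tensor network on this tree with all bond dimensions at most $r$.*

### 2.2 Latent Trees and Circuits

A *latent tree* is the visible marginal of a pairwise Markov random field on a tree, with nonnegative potentials and with the visible variables at leaves. Every DBT is a latent tree. A hidden unit of high degree can be replaced by copies of degree three. Thus, partitions into three blocks cover all hidden units that one needs to consider.

A *circuit*, or sum-product network, is a directed acyclic graph of gates. Each gate computes a nonnegative function of a nonempty set of variables, its *scope*. A leaf computes any nonnegative function of one variable. A sum gate takes a nonnegative linear combination of gates with equal scopes. A product gate multiplies two gates with disjoint scopes. The *size* is the number of gates, and the circuit represents the distribution proportional to its output.

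A latent tree on $n$ variables with at most $q$ states per hidden unit has a circuit of size $O(nq)$: sum out hidden units of degree at most two and write down the sum-product recursion. It therefore suffices to prove lower bounds for circuits. We need two standard facts; for the first, compare [18, 12].

**Lemma 1 (Decomposition).** *Let $F$ be computed by a circuit of size $M$ on $n\ge2$ variables.*

*(a) $F$ is a sum of at most $M$ terms $F'F''$, where $F'$ and $F''$ have circuits of size at most $M$ on complementary sets of between $n/3$ and $2n/3$ variables.*

*(b) For $1\le s<n$, $F$ is a sum of at most $M^{3n/s}$ products, each across its own partition into at most $3n/s$ blocks of size at most $s$.*

*Proof.* Call a gate large if its scope has more than $2n/3$ variables. For each large product gate, choose a child of maximum scope as its main child. The other child is not large. Let $\Gamma$ be the set of main children that are not large. Their scopes have size in $(n/3,2n/3]$.

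By induction, every large gate $\gamma$ equals $\sum_{g\in\Gamma}h_{\gamma,g}\,g$, with coefficients defined as follows. At a sum gate, $h_{\gamma,g}$ is the corresponding combination of the children's coefficients. At a product gate with main child $\gamma_1$ and other child $\gamma_2$, it is $h_{\gamma_1,g}\gamma_2$ if $\gamma_1$ is large, $\gamma_2$ if $\gamma_1=g$, and zero otherwise. For fixed $g$, these rules give a circuit with at most one gate in place of each large gate. This proves (a).

For (b), apply (a) until all factors have at most $s$ variables. Every factor has more than $s/3$ variables. By induction, a factor on $n'$ variables yields at most $M^{3n'/s-1}$ terms. □

**Lemma 2 (Amplification).** *If every circuit of size at most $M$ has distance at least $\gamma$ from $P$ in total variation, then every such circuit has distance at least $1-e^{-k\gamma^2/2}$ from $P^{\otimes k}$.*

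*Proof.* Fixing variables and summing out variables do not increase circuit size. Thus, the hypothesis applies to each conditional $Q(x^j\mid x^1,\dots,x^{j-1})$ of a circuit $Q$ on $k$ copies. The coefficient $\mathrm{BC}(P,P')=\sum_x\sqrt{P(x)P'(x)}$ satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$. Summing over the copies from last to first gives $\mathrm{BC}(P^{\otimes k},Q)\le(1-\gamma^2)^{k/2}$. □

## 3 Cheap Cuts and Expensive Trees

The construction rests on the number of rare patterns in a sparse random vector, which is nearly Poisson. We show that a small circuit can plant additional patterns, but cannot react to those that occur by chance. A single cut is more powerful, because it leaves a constant fraction of the patterns inside one block, where they can be counted for free.

### 3.1 Rare Patterns under Product Distributions

Let $H$ be a hypergraph whose edges are distinct $u$-element sets of variables, with $u\ge2$ and maximum degree $D\ge1$. Two variables are *neighbors* if they share an edge. An edge $e$ is *active* in a binary vector $x$ if $\prod_{i\in e}x_i=1$. Let $A(x)$ be the set of active edges. Under the distribution $\mu$, the variables are independent and equal to $1$ with probability $p$.

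Given a partition $\Pi$, an edge is *scattered* if its variables lie in $u$ different blocks. Let $m_\Pi$ be the number of edges that are not scattered. Let $Y_\Pi(x)$ be the set of variables that equal $1$ and have a neighbor equal to $1$ in their own block.

**Lemma 3 (Products Can Only Add Patterns).** *Let $H$ have $n$ vertices and let $uDp\le1/4$. Let $\nu$ be a $\Pi$-product distribution with $\mathrm{KL}[\nu\|\mu]\le K$, on whose support $Y_\Pi$ is constant. Then we can couple $x\sim\nu$, $x'\sim\mu$, and a random edge set $Z$ independent of $x'$, so that $A(x)$ is the disjoint union of $Z$ and $A(x')$, except with probability at most*

$$m_\Pi p^u+8D(2p)^{u-1}\big(K+\sqrt{Knp}\big).\tag{1}$$

*Proof.* Draw $x\sim\nu$ and reveal variables one at a time. At each step, use the first applicable rule below, breaking ties by index.

(I) Reveal a neighbor of a variable that has been revealed to be $1$.

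(II) Reveal a variable whose conditional probability of being $1$ exceeds $2p$.

Stop when neither rule applies, and let $\tau$ be the transcript. Conditioning on $\tau$ just fixes some coordinates. Hence, the law $\nu_\tau$ of the remaining variables is still a product across the blocks.

*Few variables are revealed.* Let $q_s$ be the conditional probability of seeing $1$ at step $s$, and put $h(q)=(\sqrt q-\sqrt p)^2$. The divergence between Bernoulli laws with parameters $q$ and $p$ is at least $h(q)$. By the chain rule,

$$\mathbb E\sum_s h(q_s)+\mathbb E\,\mathrm{KL}[\nu_\tau\|\mu]\le K,\tag{2}$$

where $\mu$ is restricted to the unrevealed variables. Let $R$ be the expected number of steps. Since $q\le2p+2h(q)$, the expected number of revealed ones is at most $2pR+2K$. Each of them causes at most $uD$ steps of type I. Each step of type II has $h(q_s)\ge p/6$. Therefore,

$$R\le 6K/p+uD(2pR+2K),$$

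and $uDp\le1/4$ gives $R\le13K/p$.

*Classification of edges.* An edge that meets the revealed set either contains a revealed zero or is revealed completely. Let $Z$ consist of the active edges that meet the revealed set. It is a function of $\tau$. The variables in the constant set $Y_\Pi$ equal $1$ almost surely, so all of them are revealed. Consequently, an edge that avoids the revealed set and is not scattered is inactive. Call an edge *free* if it avoids the revealed set and is scattered. Then $A(x)$ consists of $Z$ and the active free edges.

*The coupling.* Given $\tau$, take independent uniform numbers $U_i\in[0,1]$ for all variables, and put $x_i'=\mathbf 1[U_i\le p]$. Generate the unrevealed variables of each block in order, by $x_i=\mathbf 1[U_i\le \tilde q_i]$. Here $\tilde q_i$ is the conditional probability of $1$ given $\tau$ and the earlier variables of that block. The conditional law of $x'$ is $\mu$ for every $\tau$, so $x'$ is independent of $Z$. Given $\tau$, the pairs $(x_B,x_B')$ are independent across blocks.

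For unrevealed $i$, put $d_i=\Pr(x_i\ne x_i'\mid\tau)=\mathbb E[\,|\tilde q_i-p|\mid\tau]$. We have $|q-p|\le h(q)+2\sqrt{p\,h(q)}$. The chain rule for $\nu_\tau$, Eq. (2), and Cauchy-Schwarz give

$$\mathbb E\sum_i d_i\le K+2\sqrt{Knp}.$$

For a free edge $e$, telescoping gives

$$\Big|\prod_{i\in e}x_i-\prod_{i\in e}x'_i\Big|\le\sum_{i\in e}|x_i-x_i'|\prod_{j\in e,\,j<i}x_j\prod_{j\in e,\,j>i}x_j'.$$

The factors of each summand belong to different blocks. Since rule II no longer applies, the conditional expectation is at most $(2p)^{u-1}\sum_{i\in e}d_i$. Thus, the probability that some free edge is active in exactly one of $x,x'$ is at most $D(2p)^{u-1}(K+2\sqrt{Knp})$. The probability that some non-free edge is active in $x'$ is at most $(m_\Pi+DR)p^u$. Outside these two events the conclusion holds, and their probabilities sum to at most (1). □

We now fix the parameters for the rest of this section. Put $\kappa=1/(100u)$. A hypergraph $H$ on $n$ vertices with $m$ edges is *admissible* if $n/u\le m\le2n^{1+6\kappa}$ and $D\le2um/n$. For $1\le\lambda\le n^\kappa$, set

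$$p=(\lambda/m)^{1/u},\qquad y=np^{3/2}.$$

For large $n$, these choices imply

$$p=O(n^{-99\kappa}),\quad D=O(n^{6\kappa}),\quad Dp^{u-1}=O\Big(\frac{\lambda}{np}\Big),\quad y\ge n^{1-2/u}.\tag{3}$$

Take $L$ disjoint copies of $H$, called *groups*, where $L$ is constant. Let $N=(N_1,\dots,N_L)$ count their active edges. Let $\Xi$ be a vector of $L$ independent Poisson variables with mean $\lambda$. Each edge meets at most $uD$ edges, and two distinct edges cover at least $u+1$ variables. The Chen-Stein bound [1, Thm. 1] therefore gives, under $\mu$,

$$\mathrm{TV}(N,\Xi)=O(\lambda Dp)=O(n^{-92\kappa}).\tag{4}$$

The same count gives $\mathbb E_\mu N_j^2\le3\lambda^2$. For $\lambda=1$, every fixed moment of $N_j$ is bounded. Indeed, given that $k$ specified edges are active, the expected number of further active edges is at most $1+ukDp+2^{uk}$.

**Lemma 4 (Poisson Test).** *Let $H$ be admissible, and let $P$ be a distribution on the $L$ groups with $\mathbb E_\mu(P/\mu)^2=O(1)$. Let $Q$ be a mixture of at most $\exp(n^{6\kappa}y)$ distributions. Suppose that each is a product across its own partition $\Pi$, with at most $n^{6\kappa}$ blocks and $m_\Pi=O(mn^{-5\kappa})$. Then, for every $\phi:\mathbb N^L\to[0,1]$,*

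$$\mathrm{TV}(P,Q)\ge\mathbb E_P\phi(N)-\sup_{z\in\mathbb N^L}\mathbb E\phi(z+\Xi)-O(n^{-2\kappa}).$$

*Proof.* Let $G_1$ be the event that at most $y$ variables equal $1$ and have a neighbor equal to $1$. By Markov's inequality,

$$\mu(G_1^c)\le LnuDp^2/y=O(D\sqrt p)=O(n^{-43\kappa}).$$

Split each component of $Q$ according to the value of its set $Y_\Pi$. Fixing this set is a separate condition on each block, so the pieces are products. Pieces with $|Y_\Pi|>y$ vanish on $G_1$, and we discard them. The number of remaining pieces is at most $\exp(n^{6\kappa}y)(Ln+1)^y\le\exp(2n^{6\kappa}y)$.

Call $x$ bad for a normalized piece $\nu$ if $\nu(x_B)>\exp(3n^{6\kappa}y)\mu(x_B)$ for one of its blocks $B$. For a single block, this has $\mu$-probability at most $\exp(-3n^{6\kappa}y)$. Let $G$ consist of the points of $G_1$ that are bad for no piece. A union bound gives $\mu(G^c)=O(n^{-43\kappa})$. By Cauchy-Schwarz, $P(G^c)=O(n^{-21\kappa})$.

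Condition each piece on the set of points that are not bad for it, and multiply its weight by the probability of that set. This preserves the product structure and does not change the mixture on $G$. Discard the pieces for which this probability is below $1/n$, losing total mass at most $1/n$. Every remaining piece has density at most $n\exp(3n^{12\kappa}y)$ with respect to $\mu$.

Thus, Lemma 3 applies on the $Ln$ variables with $K=4n^{12\kappa}y$. By (3), $K/(np)=O(n^{-37\kappa})$. The error (1) is therefore

$$O(\lambda n^{-5\kappa})+O(\lambda n^{-18\kappa})=O(n^{-4\kappa}).$$

Since $Z$ is independent of $x'$, Eq. (4) yields

$$\mathbb E_Q[\mathbf 1_G\,\phi(N)]\le\sup_z\mathbb E\phi(z+\Xi)+O(n^{-4\kappa}).$$

The function $\mathbf 1_G\,\phi(N)$ takes values in $[0,1]$, and its expectation under $P$ is at least $\mathbb E_P\phi(N)-P(G^c)$. □

**Lemma 5 (Choice of the Hypergraph).** *Fix $t,u\ge2$ and $L\ge1$. For large $n$, there is an admissible $H$ with the following properties.*

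*(a) Every set of at least $n/t$ vertices contains at least $t^{-u}m/2$ edges.*

*(b) Every circuit $Q$ of size at most $\exp(n^{1-2/u})$ on the $L$ groups satisfies the hypothesis of Lemma 4.*

*Proof.* Include each $u$-set independently with probability $n^{1+6\kappa}/\binom nu$. By Chernoff bounds, with probability $1-o(1)$ we have $m=(1+o(1))n^{1+6\kappa}$, and all degrees are $(1+o(1))un^{6\kappa}$. A fixed set of at least $n/t$ vertices contains fewer than $\frac34t^{-u}n^{1+6\kappa}$ edges with probability $\exp(-\Omega(n^{1+6\kappa}))$. A union bound gives (a).

For a fixed partition into blocks of size at most $s=n^{1-5\kappa}$, the expectation of $m_\Pi$ is at most $u^2n^{1+\kappa}/2$. Hence, $m_\Pi>u^2n^{1+\kappa}$ has probability $\exp(-\Omega(n^{1+\kappa}))$. There are at most $n^n$ partitions, so with probability $1-o(1)$ all of these have $m_\Pi=O(mn^{-5\kappa})$. This bound then holds in each of the $L$ groups.

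Now apply Lemma 1(b) with this $s$ to a circuit on $Ln$ variables. There are at most $3Ln^{5\kappa}\le n^{6\kappa}$ blocks per term. By (3), there are at most $\exp(n^{6\kappa}y)$ terms. □

### 3.2 All Cuts at Small Error

Reweighting a Poisson variable $\Xi$ by $\Xi$ shifts it by one, which corresponds to planting one edge. Reweighting it by $\Xi-b$ formally plants an edge with probability $\lambda/(\lambda-b)>1$. A small circuit cannot do this. A single cut can, because a large block almost always contains $b$ active edges from which to subtract.

**Theorem 2 (Cuts Do Not Determine the Hidden State Space).** *Fix $t\ge2$ and $0<\eta<1$. There are $C,\alpha>0$ such that, for all large $n$ and all $\epsilon\in[\exp(-n^\alpha),1/3]$, some distribution $P$ on $\{0,1\}^n$ has the following properties.*

*(a) For every partition $\Pi$ into at most $t$ blocks, $\mathrm{rk}_\epsilon(P,\Pi)\le n^{C\log^3(1/\epsilon)}$.*

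*(b) Every circuit $Q$ of size at most $\exp(n^{1-\eta})$ has $\mathrm{TV}(P,Q)\ge1-\epsilon$.*

*Proof.* Choose an integer $u\ge4/\eta$. We first work on a single group of $n$ variables, so $L=1$. Take $H$ from Lemma 5, put $b=t^{-u}\lambda/4$, and define

$$P_\lambda(x)\ \propto\ \mu(x)\max\{N(x)-b,\,0\}.\tag{5}$$

*The cuts are cheap.* A partition into at most $t$ blocks has a block $B$ of size at least $n/t$. Let $N_B$ count the active edges inside $B$. Its mean $a$ under $\mu$ is at least $2b$. Janson's inequality [11, Thm. 2.14] states that $\mu(N_B\le a/2)\le\exp(-a^2/(8\bar\Delta))$. Here $\bar\Delta$ sums the probability that both edges are active over all ordered pairs of intersecting edges in $B$, including equal ones. Since $\bar\Delta\le a(1+uDp)\le2a$,

$$\mu(N<b)\le\mu(N_B<b)\le e^{-b/8}.\tag{6}$$

The density $P_\lambda/\mu$ is increasing in $x$, and the event $N_B<b$ is decreasing. Harris' inequality thus gives $P_\lambda(N_B<b)\le e^{-b/8}$. Conditioned on $N_B\ge b$, the distribution $P_\lambda$ is proportional to

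$$\mu(x)\,\mathbf 1[N_B\ge b]\Big((N_B-b)+\sum_{e\not\subseteq B}\ \prod_{i\in e}x_i\Big).$$

This is a sum of at most $m+1\le n^2$ products across $\Pi$, at distance at most $e^{-b/8}$ from $P_\lambda$.

*Circuits are expensive.* The normalizing constant in (5) is at least $\lambda-b\ge3\lambda/4$, so $\mathbb E_\mu(P_\lambda/\mu)^2=O(1)$. Choose $\theta$ with $\lambda(1-\cos\theta)=1$. Then $|\mathbb Ee^{\mathrm i\theta\Xi}|=e^{-1}$ and

$$\mathbb E\big[(\Xi-b)e^{\mathrm i\theta\Xi}\big]=(\lambda e^{\mathrm i\theta}-b)\,\mathbb Ee^{\mathrm i\theta\Xi},\qquad|\lambda e^{\mathrm i\theta}-b|^2=(\lambda-b)^2+2b.$$

We use this to estimate $\mathbb E_{P_\lambda}e^{\mathrm i\theta N}$. By (6), replacing $\max\{N-b,0\}$ by $N-b$, also in the normalization, causes an error $O(e^{-b/8})$. Replacing $N$ by $\Xi$ then causes an error $O(n^{-46\kappa})$, by (4), the second moment bound, and Cauchy-Schwarz. Hence,

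$$\big|\mathbb E_{P_\lambda}e^{\mathrm i\theta N}\big|\ge e^{-1}\Big(1+\frac{b}{2\lambda^2}\Big)-O(e^{-b/8})-O(n^{-46\kappa}).$$

Let $\beta$ be the argument of this expectation, and put $\phi(j)=(1+\cos(\theta j-\beta))/2$. For every $z$ we have $\mathbb E\phi(z+\Xi)\le(1+e^{-1})/2$. By Lemmas 4 and 5, every circuit $Q$ of size at most $\exp(n^{1-2/u})$ satisfies

$$\mathrm{TV}(P_\lambda,Q)\ge\frac{b}{4e\lambda^2}-O(e^{-b/8})-O(n^{-2\kappa})\ge\frac c\lambda.$$

The last step holds for $\lambda_0\le\lambda\le n^\kappa$ and large $n$, with constants $c,\lambda_0>0$.

*Amplification.* Now let $n$ be the total number of variables. Put $\lambda=\lceil C_1\log(1/\epsilon)\rceil$, where $C_1$ is a constant so large that

$$\lambda\ge\lambda_0,\qquad\lambda^3e^{-b/8}\le\epsilon,\qquad e^{-c^2\lambda/2}\le\epsilon.$$

Let $P$ consist of $\lambda^3$ independent copies of $P_\lambda$ on $n_1=\lfloor n/\lambda^3\rfloor$ variables each. Set any remaining variables to zero. For sufficiently small $\alpha$, we have $\lambda\le n_1^\kappa$ and $n_1^{1-2/u}\ge n^{1-\eta}$. Ranks are submultiplicative over the copies and errors at most add, so $\mathrm{rk}_\epsilon(P,\Pi)\le n^{2\lambda^3}$. This gives (a). Summing out the remaining variables and applying Lemma 2 gives (b). □

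Taking $\epsilon=n^{-\log n}$ shows that the failure is not caused by small errors adding up over the cuts. Every cut then has negligible error with quasi-polynomially many states. Every DBT with that many states has error tending to one.

Loops remove the difficulty. A categorical Deep Boltzmann Machine with two hidden layers, polynomially many units, and polynomially many states approximates $P$ arbitrarily well. For each copy of (5), let the $j$-th unit of the first layer store the variables of the $j$-th edge and the number of earlier active edges. Let the $j$-th unit of the second layer store the updated count and pass it on. Large penalties enforce consistency, as in [16]. Biases on the last counter and on the visible units supply the two factors of (5).

### 3.3 Exact Ranks along a Tree

The approximation in Theorem 2(a) can be removed if we consider only the cuts of one prescribed tree. The lower bound continues to hold for all architectures.

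**Theorem 3 (Exact Cuts Cannot Be Assembled).** *Fix $t\ge2$ and $0<\eta<1$. For all large $n$, some distribution $P$ on $\{0,1\}^n$ has the following properties.*

*(a) For every partition $\Pi$ of $1,\dots,n$ into at most $t$ intervals, $\mathrm{rk}(P,\Pi)\le n^{O(1)}$.*

*(b) Every circuit $Q$ of size at most $\exp(n^{1-\eta})$ has $\mathrm{TV}(P,Q)\ge1-\exp(-\Omega(n^{\eta/2}))$.*

*Proof.* Take $L=t$ groups of an admissible hypergraph, with $\lambda=1$. Define $P_0\propto\mu\cdot g(N)$, where

$$g(N)=\sum_{j=1}^L\big(1+N_j(N_j-1)\big)\prod_{l\ne j}N_l\ -\ \prod_{l=1}^LN_l.$$

The negative term can be absorbed by any one of the summands. For every $j$,

$$g(N)=(N_j-1)^2\prod_{l\ne j}N_l+\sum_{k\ne j}\big(1+N_k(N_k-1)\big)\prod_{l\ne k}N_l.$$

In particular, $g\ge0$. Each $N_l$ is a sum of $m$ monomials in $x$. Each $1+N_k(N_k-1)$ is a sum of at most $m^2$ monomials. Consequently,

$$\mathrm{rk}(P_0,\Pi)\le Lm^{L+1}\quad\text{whenever some group lies within one block of }\Pi.\tag{7}$$

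For the lower bound, put $\psi(k)=\mathbf 1[k=1]-\mathbf 1[k=0]$ and $\phi(N)=\frac12\big(1-\prod_j\psi(N_j)\big)$. Since $\Xi_1$ is Poisson with mean one,

$$\mathbb E\psi(z+\Xi_1)=e^{-1}\mathbf 1[z=1]\qquad(z\in\mathbb N).$$

Thus, $\sup_z\mathbb E\phi(z+\Xi)\le1/2$. Moreover,

$$\mathbb E\psi(\Xi_1)=\mathbb E[\Xi_1(\Xi_1-1)\psi(\Xi_1)]=0,\qquad\mathbb E[\Xi_1\psi(\Xi_1)]=e^{-1}.$$

It follows that $\mathbb E[g(\Xi)\prod_j\psi(\Xi_j)]=-e^{-L}$, while $\mathbb Eg(\Xi)=2L-1$. By (4) and the bounded moments, the corresponding expectations under $\mu$ converge to these values, and $\mathbb E_\mu(P_0/\mu)^2=O(1)$. For every mixture $Q$ covered by Lemma 4, we obtain

$$\mathrm{TV}(P_0,Q)\ge\frac{e^{-L}}{2(2L-1)}-o(1).\tag{8}$$

Now choose $u\ge4/\eta$, and take $H$ from Lemma 5 on $n_1=\lfloor n^{1-\eta/2}\rfloor$ vertices. Let $P$ consist of $\lfloor n/(tn_1)\rfloor$ independent copies of $P_0$, padded with zeros. Lay out the copies, and the groups within each copy, consecutively.

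A partition into $t$ intervals has $t-1$ boundaries. It therefore splits at most $t-1$ copies, and leaves a group intact in each of them. By (7), its rank is at most $(tm^{t+1})^{t-1}$, which proves (a). Since $n_1^{1-2/u}\ge n^{1-\eta}$, Eq. (8) and Lemmas 5 and 2 prove (b). □

Number the leaves of any binary tree from left to right. Deleting one inner vertex gives a partition that can be refined to at most four intervals. With $t=4$, each hidden unit of the prescribed tree can thus be realized exactly, on its own, with polynomially many states.

**Corollary 1 (Nisan's Question).** *For every $0<\eta<1$ and large $n$, there is a homogeneous noncommutative polynomial of degree $n$ in two variables, with nonnegative coefficients, whose prefix-suffix coefficient matrices all have nonnegative rank $n^{O(1)}$, but whose monotone algebraic branching programs have size $\Omega(\exp(n^{1-\eta}))$.*

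*Proof.* Take $\sum_xP(x)z_{x_1}\cdots z_{x_n}$, with $P$ from Theorem 3 and $t=2$. A monotone branching program with $S$ vertices gives a circuit for $P$ of size $O(S)$. □

A real three-way tensor whose flattenings have rank at most $r$ has tensor rank at most $r^2$. The nonnegative analogue fails even at constant error.

**Corollary 2 (Three Variables Suffice).** *For infinitely many $r$, there is a distribution of three categorical variables whose three bipartitions have nonnegative rank at most $r$, but whose total variation distance from every mixture of at most $\exp(r^{1/16})$ fully factorized distributions exceeds $1/250$.*

*Proof.* Use $P_0$ with $L=3$ and $u=2$, where $H$ is a perfect matching on $n$ vertices. Collect the bits into categorical variables $X_1,X_2,X_3$ as follows. For each edge of group $j$, give one endpoint to $X_{j+1}$ and the other to $X_{j+2}$, with indices modulo three.

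The cut that isolates $X_j$ leaves group $j$ intact. By (7), its rank is at most $3(n/2)^4\le r$, where $r=n^4$. Under the partition into $X_1,X_2,X_3$, every edge is scattered. Since $y\ge n^{1/4}$, Eq. (8) applies and gives distance at least $e^{-3}/10-o(1)>1/250$. □

## 4 Exact Ranks on All Cuts

It remains conceivable that a distribution of binary variables has a small circuit if *all* of its cuts have small *exact* rank. We rule this out for exact representation by a different argument.

In this section, variables take values in $\{-1,1\}$, the uniform distribution is $U$, and $\chi_S(x)=\prod_{i\in S}x_i$. For a distribution $Q$, let $\widehat Q_j=(\mathbb E_Q\chi_S)_{|S|=j}$. For a bounded set $T$ of vectors, let $\mathrm{rad}(T)=\sup_{v\in T}\|v\|_2$ and $w(T)=\mathbb E\sup_{v\in T}\langle\xi,v\rangle$, where $\xi$ is standard Gaussian. We use three classical facts.

1. If $Q\le e^KU$ and $K\ge1$, then $\|\widehat Q_j\|_2\le eK^{j/2}$. This follows from Hölder's inequality and the hypercontractive bound $\|f\|_{K+1}\le K^{j/2}\|f\|_2$ for polynomials of degree $j$ [15, Ch. 9].
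2. For a standard Gaussian matrix $G$, Chevet's inequality [19, Sec. 8.7] states that $\mathbb E\sup_{v\in T,v'\in T'}v^\top Gv'=O\big(w(T)\,\mathrm{rad}(T')+w(T')\,\mathrm{rad}(T)\big)$.
3. If $X_1,\dots,X_J$ are $\sigma$-Lipschitz functions of $\xi$, then Gaussian concentration [19, Ch. 5] gives $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+O(\sigma\sqrt{\log J})$.

**Lemma 6 (Circuits Have Small Fourier Width).** *Fix $d\ge1$ and let $M\ge2n$. Let $\mathcal Q$ be the set of distributions $Q\le2U$ on $n$ variables that have circuits of size at most $M$. Then*

$$w(\{\widehat Q_d:Q\in\mathcal Q\})=O\big(n(\log n)^{3d/2}(\log M)^{d/2}\big).$$

*Proof.* Put $\Lambda=Mn^d$. For a nonempty set $A$ of at most $(2/3)^hn$ variables, let $\mathcal Q(A,h)$ consist of the distributions on $A$ with circuits of size at most $M$ and density at most $2\Lambda^h$ relative to $U$. This set contains $U$. Since $h=O(\log n)$, all these densities are bounded by $e^K$ for one $K=O(\log M\log n)$.

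Write $w_j(A,h)$ for the width of $\{\widehat Q_j:Q\in\mathcal Q(A,h)\}$. We prove by induction on $1\le j\le d$ that

$$w_j(A,h)=O\big(|A|\,K^{j/2}(\log n)^j\big).\tag{9}$$

Singletons have width at most one. For $|A|\ge2$, Lemma 1(a) writes $Q\in\mathcal Q(A,h)$ as a mixture of at most $M$ distributions $Q'\otimes Q''$ on balanced splits $(A',A'')$. Terms of weight below $1/\Lambda$ have total weight at most $n^{-d}$. Their contribution to $\langle\xi,\widehat Q_j\rangle$ is at most $n^{-d}\|\xi\|_1$, which has expectation at most one. Every other term has density at most $2\Lambda^{h+1}$, and so do its marginals. Hence, $Q'\in\mathcal Q(A',h+1)$ and $Q''\in\mathcal Q(A'',h+1)$.

For a fixed split, let $X_{A'}\ge0$ be the supremum of $\langle\xi,(\widehat{Q'\otimes Q''})_j\rangle$ over these two classes. The Fourier vector is the concatenation of the tensors $\widehat{Q'}_i\otimes\widehat{Q''}_{j-i}$ for $0\le i\le j$. The terms $i=j$ and $i=0$ contribute at most $w_j(A',h+1)+w_j(A'',h+1)$ to $\mathbb EX_{A'}$. By facts 1 and 2 and the induction hypothesis, the other terms contribute $O(|A|K^{j/2}(\log n)^{j-1})$.

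By fact 1, $X_{A'}$ is $O(K^{j/2})$-Lipschitz. There are at most $2^{|A|}$ splits, so fact 3 gives

$$w_j(A,h)\le\max_{(A',A'')}\big[w_j(A',h+1)+w_j(A'',h+1)\big]+O\big(|A|K^{j/2}(\log n)^{j-1}\big).$$

This recursion has depth $O(\log n)$, and the sets on each level are disjoint. This proves (9). The lemma is the case $j=d$, $h=0$. □

**Theorem 4 (All Exact Cuts Can Be Cheap).** *Fix $t\ge2$ and $0<\eta<1/t$. For all large $n$, there is a distribution $P$ on $n$ binary variables with $\mathrm{rk}(P,\Pi)\le n^{O(1)}$ for every partition $\Pi$ into at most $t$ blocks, such that no circuit of size at most $\exp(n^{1/t-\eta})$ represents $P$ exactly.*

*Proof.* Let $d>3/\eta$ be a multiple of $t$. Put $f=\sum_{|S|=d}\xi_S\chi_S$, with independent standard Gaussian coefficients.

Given a partition into at most $t$ blocks, assign each $S$ to the first block $B$ with $|S\cap B|\ge d/t$. Collect the sets with the same $B$ and the same $R=S\setminus B$ into a class $\Gamma=(B,R)$. There are $O(n^{d-d/t})$ classes, and

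$$f=\sum_\Gamma\chi_R(x)f_\Gamma(x_B).$$

For fixed $x$, the value $f_\Gamma(x_B)$ is Gaussian with variance $|\Gamma|$, the number of sets in the class. There are $e^{O(n)}$ choices of partition, class, and $x$. With probability $1-o(1)$, all partitions and classes therefore satisfy $\|f_\Gamma\|_\infty=O(\sqrt{n|\Gamma|})$. By Cauchy-Schwarz, every partition then satisfies

$$\sum_\Gamma\|f_\Gamma\|_\infty\le\frac1\delta,\qquad\text{where }\ \delta=c\,n^{-d+d/(2t)-1/2}$$

for a suitable constant $c>0$. On this event, $P=U\cdot(1+\delta f)$ is a distribution with $P\le2U$. Furthermore,

$$1+\delta f=\Big(1-\delta\sum_\Gamma\|f_\Gamma\|_\infty\Big)+\delta\sum_\Gamma\big(\|f_\Gamma\|_\infty+\chi_Rf_\Gamma\big).$$

Each summand of the last sum splits into at most $2^d$ products across $\Pi$, one for each value of $x_R$. Hence, $\mathrm{rk}(P,\Pi)=O(n^d)$.

With probability $1-o(1)$, we also have

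$$\mathbb E_Pf=\delta\sum_S\xi_S^2=\Omega\big(n^{d/(2t)-1/2}\big).$$

Let $M=\exp(n^{1/t-\eta})$. By Lemma 6 and Markov's inequality, with probability at least $1/2$,

$$\sup_{Q\in\mathcal Q}\mathbb E_Qf=O\big(n^{1+d/(2t)-\eta d/2}(\log n)^{3d/2}\big).$$

Fix coefficients for which all three events hold. Since $\eta d>3$, the supremum is smaller than $\mathbb E_Pf$ for large $n$. Thus $P\notin\mathcal Q$. As $P\le2U$, it has no circuit of size at most $M$. □

## 5 Conclusion

The junction tree construction of a DBT succeeds because its hidden units copy visible variables, which makes them compatible with each other. We showed that this compatibility can be lost once each unit is replaced by a smallest latent variable for its cut. A distribution can be cheap to approximate across every partition into boundedly many blocks and still be almost singular to every circuit of size $\exp(n^{1-\eta})$. Hence, the ranks of individual cuts cannot predict the required hidden state space even up to a quasi-polynomial loss. For the same reason, lower-bound arguments that only count products across boundedly many blocks are incomplete.

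Two questions remain open. We do not know whether a distribution of binary variables can have polynomial *exact* rank across *all* bipartitions and require superpolynomial circuits at *constant* error. Theorems 2, 3 and 4 each achieve two of these three properties, and Corollary 2 achieves all three with large alphabets. We also do not know whether the exponent $1/t$ in Theorem 4 is optimal.

## References

1. Arratia, R., Goldstein, L., Gordon, L.: Two moments suffice for Poisson approximations: the Chen-Stein method. Annals of Probability **17**(1), 9–25 (1989)
2. Babai, L., Frankl, P., Simon, J.: Complexity classes in communication complexity theory. In: Foundations of Computer Science (FOCS) (1986)
3. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM **63**(4) (2016)
4. de Colnet, A., Mengel, S.: Lower bounds for approximate knowledge compilation. In: International Joint Conference on Artificial Intelligence (IJCAI) (2020)
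5. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM **62**(2) (2015)
6. Fournier, H., Malod, G., Szusterman, M., Tavenas, S.: Nonnegative rank measures and monotone algebraic branching programs. In: Foundations of Software Technology and Theoretical Computer Science (FSTTCS) (2019)
7. Glasser, I., Sweke, R., Pancotti, N., Eisert, J., Cirac, J.I.: Expressive power of tensor-network factorizations for probabilistic modeling. In: Advances in Neural Information Processing Systems (NeurIPS) (2019)
8. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing **45**(5) (2016)
9. Grasedyck, L.: Hierarchical singular value decomposition of tensors. SIAM Journal on Matrix Analysis and Applications **31**(4) (2010)
10. Hrubeš, P.: On ε-sensitive monotone computations. Computational Complexity **29** (2020)
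11. Janson, S., Łuczak, T., Ruciński, A.: Random Graphs. Wiley (2000)
12. Martens, J., Medabalimi, V.: On the expressive efficiency of sum product networks. CoRR **abs/1411.7717** (2014)
13. Marton, K.: A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory **32**(3) (1986)
14. Nisan, N.: Lower bounds for non-commutative computation. In: Symposium on Theory of Computing (STOC) (1991)
15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
16. Piatkowski, N.: Hyper-parameter-free generative modelling with deep Boltzmann trees. In: Machine Learning and Knowledge Discovery in Databases (ECML PKDD) (2019)
17. Temme, K., Verstraete, F.: Stochastic matrix product states. Physical Review Letters **104**, 210502 (2010)
18. Valiant, L.G.: Negation can be exponentially powerful. Theoretical Computer Science **12**(3) (1980)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
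20. Verstraete, F., Cirac, J.I.: Matrix product states represent ground states faithfully. Physical Review B **73**, 094423 (2006)
21. Wyner, A.D.: The common information of two dependent random variables. IEEE Transactions on Information Theory **21**(2) (1975)
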